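\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\mcal}{\mathcal M}
\newcommand{\ncal}{\mathcal N}
\newcommand{\lcal}{\mathcal L}
\newcommand{\ecal}{\mathcal E}
\newcommand{\dcal}{\mathcal D}
\newcommand{\bcal}{\mathcal B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\res}{res}

\title{On Local Spectral Embeddings, Universality and the Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which embeddings can be learned by a local spectral method, that is, by the bottom eigenvectors of a matrix built from neighborhoods of radius $h\to0$. The answer has a sharp threshold in the relative eigengap, which is always $O(h^2)$. If a gap of $o(h^2)$ is allowed, local methods are universal. Any embedding algorithm that is invariant under rigid motions and tolerates some rounding, Isomap included, is reproduced in the limit by a single randomized local rule, on all manifolds in general position. If the gap has order $h^2$, local methods are rigid. Their smooth limits solve a second-order equation with a no-flux boundary condition, and on a uniformly sampled flat domain the only possible limit is that of Laplacian Eigenmaps. We also find the price of recovering isometric coordinates: the largest gap compatible with error $\epsilon$ has order $h^2(h+\epsilon)^2$. Local Tangent Space Alignment attains this bound at error $O(h)$, and a jittered version attains it at every larger error.
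\end{abstract}

\section{Introduction}
Methods for nonlinear dimensionality reduction are traditionally divided into global and local ones \citep{desilva}. A global method such as Isomap \citep{isomap} relates all pairs of points through a dense matrix. A local method builds a sparse matrix from small neighborhoods and returns its bottom eigenvectors. Examples are Laplacian Eigenmaps \citep{belkin}, Locally Linear Embedding (LLE) \citep{roweis}, Hessian LLE \citep{donoho} and Local Tangent Space Alignment (LTSA) \citep{ltsa}. A basic question is what one gives up by being local.

\citet{tj18} asked for a theory of this whole class and proposed one. They view a local matrix as the bias of a linear smoother, show that its limit on smooth functions is a differential operator, and compare methods through the resulting boundary value problems. They observe that a Neumann condition rules out isometric coordinates, and they rank LTSA first among the classical methods for that task. Other work has treated particular methods. It includes the spectral convergence of graph Laplacians \citep{luxburg,gts}, the limit operators of LLE \citep{wu18,wu23,lyons}, the spectra of alignment matrices \citep{zha}, and examples on which several classical methods fail \citep{goldberg}; see \citet{meila} for a survey. None of this says what a local method that has not yet been invented could or could not learn.

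We answer that question. The deciding quantity is the eigengap relative to the norm of the matrix, and Table~\ref{tbl:scope} summarizes the results. The description by differential equations is valid for every method whose gap has the largest possible order. At any smaller order it fails for the class as a whole, and the local methods then learn everything that the global ones do.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Relative gap & Possible limits & Error for isometric coordinates\\ \hline
order $h^2$ & Neumann eigenfunctions only & bounded away from $0$\\
$h^4\ll\gamma\ll h^2$ & that of any algorithm & best is of order $\sqrt\gamma/h$ (jittered LTSA)\\
order $h^4$ & that of any algorithm & $0$ (LTSA)
\end{tabular}
\caption{The scope of local spectral methods on a uniformly sampled flat domain. Theorems~\ref{thm:univ}, \ref{thm:rigid}(a) and \ref{thm:jitter} also cover curved manifolds and non-uniform densities.}
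\label{tbl:scope}
\end{table}

Two ideas drive the proofs. The first is that an eigenvector can carry out a computation. A vanishing fraction of its entries can store numbers and move them across the manifold, and local penalties can force the computation to be correct. Encoding a computation in a ground state goes back to Feynman and Kitaev \citep{kitaev}. The closest results that we know are those of \citet{cs02,cs03}, who obtain nonlocal energies as limits of high-contrast materials. There the material is designed for a known target. Here the target is a nonlinear function of an unknown manifold, and every neighborhood must apply the same rule without knowing where it is.

The second idea is that a local rule cannot notice when a piece of a flat domain is cut out and moved, and such a move leaves the law of the sample unchanged. We combine this with the corrector method of homogenization \citep{mt}. Related limit theorems for stationary discrete energies assume growth and coercivity conditions on the interactions \citep{acg}. We assume no coercivity, no continuity of the rule, and no pointwise limit.

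\section{Preliminaries}
\subsection{Assumptions}
Fix $m\le d$ and an embedding dimension $k$. Let $\mcal\subset\R^d$ be a smooth, compact, connected $m$-manifold, with smooth boundary or none. The points $X_1,\dots,X_n$ are drawn independently from a distribution $P$ whose density $p$ on $\mcal$ is bounded above and away from zero. The bandwidth $h=h_n$ satisfies
\[
h\to0,\qquad nh^m/\log^3n\to\infty .
\]
The neighborhood of $X_i$ is $\ncal_i=\{j:|X_j-X_i|\le h\}$. Each point also carries an independent uniform random \emph{mark}, which contains no information about the data. A mark can be split into any finite number of independent ones.

We call $P$ \emph{flat} if it is uniform on a smooth bounded domain $\Omega\subset\R^m\subset\R^d$. We say that $P$ is in \emph{general position} if every affine subspace of $\R^d$ has probability $0$ or $1$. This holds whenever the interior of $\mcal$ is real analytic, as it is for flat domains, spheres and the Swiss roll with a hole.

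For vectors indexed by the sample we use $\langle u,v\rangle=n^{-1}\sum_ju_j\cdot v_j$ and its norm $\|u\|$. A function is identified with its vector of sample values. The orthogonal projection onto $U$ is $\Pi(U)$, and ``w.h.p.'' means with probability tending to one.

\subsection{Local spectral methods}
A \emph{local spectral method} has three steps.
\begin{enumerate}
\item A measurable rule turns the pairwise distances and marks in $\ncal_i$, with $i$ distinguished, into a matrix $Q_i\succeq0$ supported on $\ncal_i\times\ncal_i$ with $Q_i\one=0$. The rule may depend on $n,h,m,d,k$, but not on $P$.
\item The matrices are summed to give $L=\sum_iQ_i$. Its eigenvalues on $\one^\perp$ are $\lambda_1\le\lambda_2\le\cdots$.
\item The output is the span $\hat E\subset\one^\perp$ of the first $k$ eigenvectors.
\end{enumerate}
With radius neighborhoods, this includes the unnormalized graph Laplacian, Hessian LLE, LTSA and the Coefficient Laplacian of \citet{tj18}. It also includes $(I-S)^T(I-S)$ for the local smoothers $S$ behind LLE, Diffusion Maps and local linear regression. Conversely, $I-L/\|L\|$ is always a local linear smoother, and $\hat E$ consists of the centered vectors that it reconstructs best.

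\subsection{Convergence and the eigengap}
A \emph{target} is a $k$-dimensional space $E\subset L^2(P)$ of functions with mean zero. Let $E_n$ be the space of their sample vectors. The \emph{error} of an output is the operator norm
\[
\|\Pi(\hat E+\R\one)-\Pi(E_n+\R\one)\|,
\]
and a method \emph{converges to $E$} if its error tends to zero in probability.

A method \emph{has gap $\gamma_n$} at $P$ if there are deterministic $b_n>0$ such that, w.h.p.,
\[
\|L\|\le b_n\qquad\text{and}\qquad\lambda_{k+1}-\lambda_k\ge\gamma_nb_n .
\]
The gap measures conditioning: perturbations of $L$ of size $o(\gamma_nb_n)$ do not affect the limit, and the usual bound on the number of Lanczos iterations scales as $\gamma_n^{-1/2}$. Every method has $\gamma_n=O(h^2)$; see the end of Appendix~\ref{app:basic}.

\section{Universality of local methods}
An \emph{embedding algorithm} $\Phi$ is any sequence of measurable maps, invariant under rigid motions, that send $N$ points of $\R^d$ to a $k$-dimensional subspace of $\one^\perp\subset\R^N$. It may use all the data and unlimited computation. It comes with a sequence of precisions $\delta_N>0$, which may decrease arbitrarily fast. We say that $\Phi$ \emph{learns $E$ at $P$} if it converges to $E$ when its input is perturbed by independent $N(0,\delta_N^2I)$ errors. This only excludes algorithms that need infinitely precise data.

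\begin{theorem}\label{thm:univ}
Let $\Phi$ be an embedding algorithm and let $\gamma_n=o(h^2)$. There is a local spectral method with the following property. Whenever $P$ is in general position and $\Phi$ learns a target $E$ at $P$, the local method converges to $E$ and has gap $\gamma_n$ at $P$.
\end{theorem}

Take Isomap with a slowly shrinking radius as an example. Its graph distances converge uniformly to the geodesic distance $d_\mcal$ \citep{bernstein,aclg}. This survives perturbations of size $o(1/N)$, which change the length of every simple path by $o(1)$. So Isomap learns the top eigenspace of the doubly centered kernel $-d_\mcal^2/2$ whenever the $k$th eigenvalue is positive and exceeds the next. By Theorem~\ref{thm:univ}, one sparse local matrix has the same limit. The same holds for principal components and for kernel principal components with a continuous radial kernel.

The proof, in Appendix~\ref{app:univ}, has three steps. We first replace $\Phi$ by a dense linear smoother $K\approx\Pi(E_n)$ whose entries are polynomials in the data. We then write $Kf$ through a finite linear system whose coefficients are sample averages. Finally we enforce this system by local penalties. One small class of points stores the solution, and local regressions force all of them to store the same one. A second class carries a flow. The system says that certain local terms sum to zero, which holds exactly when they are the divergence of a flow, and that can be checked locally. Both mechanisms are of first order, so they cost only a factor $h^2$ in the gap.

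\section{Rigidity at the largest gap}
\begin{theorem}\label{thm:rigid}
Suppose a local spectral method converges to $E$ at $P$ and has gap $\gamma_n$, where $\limsup\gamma_n/h^2>0$.
\begin{enumerate}
\item[(a)] Suppose $E\subset C^2(\mcal)$. There is a bounded measurable field $A$ of positive semidefinite maps on the tangent spaces such that $E$ is the unique minimizer of
\[
\sum_{l=1}^k\int\nabla\phi_l^TA\nabla\phi_l\,dP
\]
among spans of orthonormal, mean-zero functions $\phi_1,\dots,\phi_k\in C^2(\mcal)$. In particular, $E$ has a basis of weak solutions of $-\operatorname{div}(pA\nabla f)=\lambda pf$ with no flux through the boundary.
\item[(b)] Suppose $P$ is flat. Then, with no smoothness assumption, $E$ is the span of the first $k$ nonconstant Neumann eigenfunctions of the Laplacian on $\Omega$.
\end{enumerate}
\end{theorem}

The Neumann condition of Laplacian Eigenmaps, and the distortion it causes, are therefore forced by its good conditioning. No local boundary correction can remove the first and keep the second. On a flat domain, principal components learn the linear functions, which violate the Neumann condition. The threshold is thus exact.

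\begin{corollary}
The conclusion of Theorem~\ref{thm:univ} holds for all $k$ and all embedding algorithms if and only if $\gamma_n=o(h^2)$.
\end{corollary}

To prove Theorem~\ref{thm:rigid}, we take the vectors of least energy that converge to the ambient coordinates. Their energy density is $A$. A chain rule, which holds for every local matrix, turns them into optimal approximations of all smooth functions. On a flat domain, moving pieces of the sample shows that $A$ is a constant multiple of the identity. Details are in Appendix~\ref{app:rigid}.

\section{Optimality of LTSA}
Suppose $\mcal=\psi(\bar\Omega)$ for a smooth isometric embedding $\psi$ of a smooth bounded domain in $\R^m$. The \emph{isometric target} is spanned by the centered coordinates of $\psi^{-1}$, so $k=m$.

\subsection{A bound for all local methods}
\begin{theorem}\label{thm:bound}
Let $P$ be flat. If a local spectral method has gap $\gamma_n$, and w.h.p.\ has error at most $\epsilon_n$ for the isometric target, then for all large $n$
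\[
\gamma_n\le C h^2(h+\epsilon_n)^2,
\]
where $C$ depends only on $\Omega$.
\end{theorem}

The chain rule shows that if the linear functions have small energy, then so does a quadratic. The difficulty is that their energy is not assumed to be small, and sparsity alone does not make it so. For instance, the bottom eigenfunctions of the second-order Legendre operator $-((1-x^2)f')'$ are $1$ and $x$. In Appendix~\ref{app:bound} we exclude such operators by comparing the eigenvector equations of the sample and of a rearranged copy.

\subsection{An alternate construction: jittered LTSA}
Put $r=h/20$ and choose $\epsilon=\epsilon_n\in[0,1]$. Let $\hat P_j$ project onto the top $m$ principal directions of the points in $B(X_j,3r)$, and let $\omega_j$ be a uniform random unit vector in its range. For the points $X_j\in B(X_i,3r)$, let $H_i$ be the hat matrix for regression on a constant and
\[
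\hat P_i(X_j+\epsilon\omega_j-X_i).
\]
\emph{Jittered LTSA} uses $Q_i=I-H_i$ on these points. A point keeps the same jitter in all neighborhoods, and the neighborhoods are formed before jittering. For $\epsilon=0$ this is LTSA.

\begin{theorem}\label{thm:jitter}
If $\mcal=\psi(\bar\Omega)$, jittered LTSA has gap $ch^2(h+\epsilon)^2$, and w.h.p.\ its error for the isometric target is at most $C(h+\epsilon)$. If $P$ is flat, the error is w.h.p.\ at most $C\epsilon$. The constants $c,C>0$ depend only on $P$.
\end{theorem}

So Theorem~\ref{thm:bound} is sharp at every error level. In particular, no local method with error $O(h)$ has a gap of larger order than LTSA. The jitter lets an eigenvector record its own slope, much as the plate theory of \citet{mindlin} lowers the order of a bending energy by treating the slope as a separate variable. The proof is in Appendix~\ref{app:jitter}.

\section{Discussion}
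Locality restricts the limit of a spectral embedding only in combination with conditioning. This suggests comparing methods by the pair (error, gap), as Theorems~\ref{thm:bound} and~\ref{thm:jitter} do for isometric coordinates. Procedures that solve several problems in sequence, such as Manifold Deflation \citep{tj20}, lie outside our class and are not subject to these bounds.

Theorem~\ref{thm:univ} is a statement about scope and does not give a practical algorithm. It has no rate, and a vanishing fraction of the points receive meaningless coordinates. It uses the random marks, and we have not tried to remove them; Theorems~\ref{thm:rigid} and~\ref{thm:bound} hold with or without marks. Some assumption like general position is needed. A sheet with a flat middle can have its ends bent into a C or an S without changing any local distances, and a global algorithm can tell the two apart. The optimal trade-off for other targets, and the effect of noise off the manifold, remain open.

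\appendix

\section{Basic estimates}\label{app:basic}
Call $P$ \emph{$N$-regular} if $\mcal$ has diameter at most $N$ and, for all $x\in\mcal$, $0<t\le1$ and $g\in L^2(P)$,
\begin{equation}\label{eq:reg}
\frac{t^m}{N}\le P(B(x,t))\le Nt^m,\qquad
\operatorname{Var}_Pg\le\frac{N}{t^{m+2}}\iint_{|y-z|\le t}(g(y)-g(z))^2\,dP\,dP .
\end{equation}
Each $P$ is $N$-regular for all large $N$. The volume bounds are standard. On a cube, the variance bound follows by cutting into subcubes of side comparable to $t$, since the resulting grid graph has spectral gap of order $t^2$. It passes to $\mcal$, which is a finite union of bi-Lipschitz images of cubes linked by overlaps of positive measure.

A \emph{class} $I$ of rate $\vartheta$ contains each index independently with probability $\vartheta$, as decided by its mark. Put
\[
r=h/20,\qquad I(i)=\{j\in I:|X_j-X_i|\le3r\},\qquad\|w\|_I^2=\frac1{n\vartheta}\sum_{j\in I}|w_j|^2 .
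\]
If $\vartheta nh^m/\log n\to\infty$, Chernoff bounds on an $r/4$-net show that w.h.p.
\begin{equation}\label{eq:count}
\#\{j\in I:X_j\in B(x,t)\}\asymp\vartheta nh^m\qquad\text{for all }x\in\mcal,\ r/2\le t\le h .
\end{equation}
The constants and the failure probability are uniform over $N$-regular $P$.

\begin{lemma}\label{lem:poinc}
Suppose \eqref{eq:count} holds for the full sample and for $I$.
\begin{enumerate}
\item[(a)] Every vector $g$, with mean $\bar g$, satisfies
$\|g-\bar g\|^2\le Cn^{-2}h^{-m-2}\sum_{|X_i-X_j|\le2r}|g_i-g_j|^2$.
\item[(b)] Let $a_j$, $j\in I$, be linear functionals of norm at most $C$ on a Euclidean space $V$. Suppose that the average of $a_j(v)^2$ over the $j\in I$ with $X_j\in B(X_i,r)$ is at least $c|v|^2$, for all $i$ and $v$. Given $w\in\R^I$ and $v_1,\dots,v_n\in V$ with mean $\bar v$, put $\res_i=\avg_{j\in I(i)}(w_j-a_j(v_i))^2$. Then
\[
\|v-\bar v\|^2+\|w-a(\bar v)\|_I^2\le\frac{C}{nh^2}\sum_i\res_i .
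\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Sigma$ be the sum over pairs. Let $\tilde g(x)$ and $s(x)$ be the mean and variance of $g$ over the sample in $B(x,r/2)$. By Jensen's inequality and \eqref{eq:count},
\[
\iint_{|x-y|\le r}|\tilde g(x)-\tilde g(y)|^2\,dP\,dP\le Cn^{-2}\Sigma,\qquad\int s\,dP\le Cn^{-2}h^{-m}\Sigma .
\]
For any constant $a$ we also have $\|g-a\|^2\le C\int(s+|\tilde g-a|^2)\,dP$. Now apply \eqref{eq:reg} to $\tilde g$.

(b) If $|X_i-X_j|\le2r$, both $I(i)$ and $I(j)$ contain the points of $I$ in $B(X_i,r)$. Hence $|v_i-v_j|^2\le C(\res_i+\res_j)$, and (a) bounds the first term. By \eqref{eq:count}, the second is at most $Cn^{-1}\sum_i(\res_i+|v_i-\bar v|^2)$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $\dim U=k+1$ and $\delta\le1/4$. Suppose that $a^2\lambda_k\le\delta^2$ and that $\dist(u,U)\le a\langle u,Lu\rangle^{1/2}+\delta\|u\|$ for all $u$. Then $\lambda_{k+1}-\lambda_k\ge1/(2a^2)$ and $\|\Pi(\hat E+\R\one)-\Pi(U)\|\le2\delta$.
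\end{lemma}
\begin{proof}
Testing on $U^\perp$ gives $\lambda_{k+1}\ge(1-\delta)^2/a^2$. Each unit vector of $\hat E+\R\one$ is within $2\delta$ of $U$, and the two spaces have the same dimension.
\end{proof}

Write $\lcal=h^{-2}L$, $q_i(u,v)=u^TQ_iv/(nh^2)$ and $q_i(u)=q_i(u,u)$, so that $\sum_iq_i(u)=\langle u,\lcal u\rangle$. Products of vectors are entrywise. For $Y\in(\R^d)^n$ with columns $Y^l$, and a function $\phi$, define
\begin{equation}\label{eq:w}
(w_\phi)_j=\phi(X_j)+\nabla\phi(X_j)\cdot(Y_j-X_j).
\end{equation}
Part (b) below is a form of the IMS localization formula, and (c) is the chain rule.

\begin{lemma}\label{lem:calc}
Suppose $\|L\|\le1$, $\chi$ is Lipschitz and $\phi\in C^2(\R^d)$. For all $z$ and $Y$:
\begin{enumerate}
\item[(a)] $\sum_iq_i((\chi-\chi_i)z)\le C_\chi\|z\|^2$;
\item[(b)] $|\langle\chi z,\lcal\chi z\rangle-\langle\chi^2z,\lcal z\rangle|\le C_\chi\|z\|^2$;
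\item[(c)] $\sum_iq_i(w_\phi-\nabla\phi(X_i)\cdot Y)\le C_\phi(h^2+\|Y-X\|^2)$;
\item[(d)] $\sum_i\chi_iq_i(X^l)\le C\langle\chi,\one\rangle+C_\chi h$ if $\chi\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut space into cubes of side $h$. For a cube with center $x$, the sum of the $Q_i$ with $X_i$ in the cube lies between $0$ and $I$. It involves only the entries within $h$ of the cube, and each entry is involved for boundedly many cubes. It is therefore enough to bound those entries, cube by cube.

Put $a=\chi(x)$. For (a), write $(\chi-\chi_i)z=(\chi-a)z-(\chi_i-a)z$. Both multipliers are $O(h)$. For (b), use the identity
\[
q_i(\chi z)-q_i(z,\chi^2z)=q_i((\chi-a)z)-q_i(z,(\chi-a)^2z).
\]
For (c), the argument of $q_i$ equals, up to a constant vector,
\[
\bigl[w_\phi-\phi(x)-\nabla\phi(x)\cdot(Y-x)\bigr]+(\nabla\phi(x)-\nabla\phi(X_i))\cdot(Y-x).
\]
The bracket does not depend on $i$ and has entries $O(h^2+h|Y_j-X_j|)$. The other term combines the columns of $Y-x$, which have entries $O(h+|Y_j-X_j|)$, with coefficients $O(h)$. For (d), subtract the constant $x^l$ from $X^l$ and note that $\chi$ varies by $O(h)$ near the cube.
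\end{proof}

By (a) with $z=\one$, Lipschitz functions have bounded energy under $\lcal$. Testing on a fixed $(k+2)$-dimensional space of them gives $\lambda_{k+1}\le Ch^2\|L\|$ w.h.p. Hence every gap is $O(h^2)$.

\section{Universality: proof of Theorem~\ref{thm:univ}}\label{app:univ}
\subsection{Reduction to a polynomial smoother}
For $N\ge3$, run $\Phi$ on $x_1,\dots,x_N$, perturbed and in uniformly random order. Let $\tilde\kappa_N(x_1,\dots,x_N)$ be $N$ times the expected entry of the output projection for the pair $(x_1,x_N)$. It is bounded by $N$ and invariant under rigid motions. It is continuous because it is a Gaussian convolution. By the Stone--Weierstrass theorem, some polynomial $\kappa_N$ in the squared distances $|x_a-x_b|^2$ is within $1/N$ of $\tilde\kappa_N$ on configurations of diameter at most $N$. This polynomial does not depend on $P$.

Suppose $\Phi$ learns $E$ at $P$, and let $\pi(x,y)=\sum_lf_l(x)f_l(y)$ for an orthonormal basis of $E$. By the law of large numbers, the output projection $\hat\Pi$ on $N$ points satisfies
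\[
\Delta_N=\sum_{i\ne j}\bigl(\hat\Pi_{ij}-\pi(X_i,X_j)/N\bigr)^2\to0
\]
in probability. We have $\Delta_N\le2k+2N^{-2}\sum_{i\neq j}\pi(X_i,X_j)^2$, so $\Delta_N$ is uniformly integrable and $\E\Delta_N\to0$. The random ordering and Jensen's inequality give
$\E(\tilde\kappa_N(X_1,\dots,X_N)-\pi(X_1,X_N))^2\le\frac N{N-1}\E\Delta_N$. Hence
\begin{equation}\label{eq:kernel}
K_{N,P}(x,y)=\int\kappa_N(x,x_2,\dots,x_{N-1},y)\,dP^{\otimes(N-2)}\longrightarrow\pi\quad\text{in }L^2(P\otimes P).
\end{equation}
Let $P_n$ be the empirical distribution. We will simulate the $n\times n$ smoother with entries $K_{ij}=K_{N,P_n}(X_i,X_j)/n$.

\subsection{The smoother as an averaged linear system}
Fix $N$. Let $V$ consist of tuples $v=(p_1,\dots,p_{N-1})$ of polynomials on $(\R^d)^N$ of degree at most $\deg\kappa_N$. With the convention $p_N=0$, define for $y\in\R^d$
\[
W(y)v=\bigl(p_s-p_{s+1}|_{x_{s+1}=y}\bigr)_{s=1}^{N-1},\qquad
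b(y)=\bigl(0,\dots,0,\kappa_N|_{x_N=y}\bigr),\qquad
R(y)v=p_1(y,\dots,y).
\]
For $f\in\R^n$, the system
\begin{equation}\label{eq:system}
\frac1n\sum_i\bigl(W(X_i)v-b(X_i)f_i\bigr)=0
\end{equation}
is triangular with identity blocks on the diagonal. It says that $p_{N-1}$ is the integral of $\kappa_Nf(x_N)$ against $P_n(dx_N)$, and that each earlier $p_s$ is the integral of $p_{s+1}$ against $P_n(dx_{s+1})$. Its unique solution $v(f)$ therefore satisfies
\begin{equation}\label{eq:read}
R(X_i)v(f)=(Kf)_i .
\end{equation}

Give $V$ the inner products $\langle v,v'\rangle_y=\sum_s\int_{B(y,1)^N}p_sp_s'$. A rigid motion $\rho$ acts on $V$ by $p\mapsto p\circ\rho^{-1}$, applied in every argument. Since $\kappa_N$ is invariant,
\begin{equation}\label{eq:equiv}
W(\rho y)\rho=\rho W(y),\qquad b(\rho y)=\rho b(y),\qquad R(\rho y)\rho=R(y),\qquad|\rho v|_{\rho y}=|v|_y .
\end{equation}
For the estimates, let $P$ be $N$-regular, put the origin on $\mcal$, and write $|v|=|v|_0$. In this appendix $c$ and $C$ depend only on $N$ and $\kappa_N$. Up to such constants, the norms $|\cdot|_y$ for $y\in\mcal$ are equivalent, and $W$, $b$, $R$ and the inverse of $n^{-1}\sum_iW(X_i)$ are bounded.

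\subsection{The local rule}
Let $\eta>0$ be small, and put $\theta=\eta^2$ and $\nu=(nh^m)^{1/3}$. Note that $\nu/\log n\to\infty$. The marks make the following independent choices.
\begin{itemize}
\item They split the sample into three classes $G,H,T$ of rate $\theta$ and a remainder $F$. The class $G$ sets a reference level, $H$ stores a vector in $V$, $T$ carries a flow, and $F$ carries the embedding.
\item They select a class $J$ of \emph{sites}, of rate $\nu^{-2}$.
\item They give each point a vector $\omega_j$ uniform on the unit sphere of $(V,|\cdot|_{X_j})$.
\item They give each $j\in T$ a uniform ordered pair $(s_j,t_j)$ of sites in $B(X_j,7r)$.
\end{itemize}
Given $u\in\R^n$, let $g_i$ be the mean of $u$ over $G(i)$. Call the restrictions of $u-g$ to $F$, $H$ and $T$ respectively $f$, $w$ and $\sigma$, and extend $f$ by zero. Let $v_i\in V$ be the least squares fit of $w_j$ by $\langle\omega_j,v\rangle_{X_j}$ over $j\in H(i)$. Put $y_i=W(X_i)v_i-b(X_i)f_i$. At a site $a$, define the source and the divergence
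\[
(Sy)_a=\frac1{\nu^2}\sum_{i:\,a\in J(i)}\frac{y_i}{|J(i)|},\qquad
(D\sigma)_a=\frac1{\nu^2\theta h}\sum_{j\in T}\sigma_j\omega_j\,(1_{s_j=a}-1_{t_j=a}).
\]
All of these are linear in $u$. Define $L$ by
\begin{align}
\langle u,Lu\rangle={}&\frac1n\sum_{i\in F}(f_i-R(X_i)v_i)^2+\eta\|\sigma\|_T^2
+\frac{\nu^2}{\eta n}\sum_{a\in J}|(Sy-D\sigma)_a|_{X_a}^2\nonumber\\
&+\frac1{\eta nh^2}\sum_i\Bigl[\avg_{j\in G(i)}(u_j-g_i)^2+\avg_{j\in H(i)}\bigl(w_j-\langle\omega_j,v_i\rangle_{X_j}\bigr)^2\Bigr].\label{eq:energy}
\end{align}
The terms whose outer summation index is $i$ form $Q_i$. A term is dropped if some quantity in it is undefined. Each term is nonnegative, vanishes at $u=\one$, and uses only points within $14r$ of $X_i$.

It remains to compute $Q_i$ from distances and marks alone. Apply Gram--Schmidt to the displacements from $X_j$ to the other points of $B(X_j,r)$, in an order given by independent marks, skipping dependent vectors. Suppose the ball contains more than $d$ points. By general position, the result is almost surely an orthonormal basis for the directions of the affine hull of $\mcal$. Complete it to a matrix $O_j\in O(d)$ using one fixed basis of the orthogonal complement. Put $\rho_jx=X_j+O_jx$ and $\omega_j=\rho_j\omega_j^0$, where $\omega_j^0$ is a mark uniform on the unit sphere of $|\cdot|_0$. Given the data, the $\omega_j$ are independent and have the required law. By \eqref{eq:equiv}, $Q_i$ is unchanged if $\rho_i^{-1}$ is applied to all the $X_j$ and $\omega_j$. The motions $\rho_i^{-1}\rho_j$ that then appear are determined by the distances and marks in $\ncal_i$. (Set $Q_i=0$ if the bases involved have different lengths.) So \eqref{eq:energy} is a local spectral method.

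\subsection{Sampling estimates}
For fixed $N$ and $\eta$, the following hold w.h.p., uniformly over $N$-regular $P$, with constants that do not depend on $\eta$.
\begin{enumerate}
\item[(i)] The counts \eqref{eq:count} hold for the full sample and for $G,H,T,J$.
\item[(ii)] The functionals $\langle\omega_j,\cdot\rangle_{X_j}$, $j\in H$, satisfy the hypothesis of Lemma~\ref{lem:poinc}(b).
\item[(iii)] Each pair of sites is chosen at most $C\theta\nu$ times. For each pair within distance $6r$, the $j$ that choose it satisfy $\sum_j\langle\omega_j,v\rangle_0^2\ge c\theta\nu|v|^2$ for all $v$.
\item[(iv)] $|K_{N,P_n}-K_{N,P}|\le1/N$ on $\mcal\times\mcal$.
\end{enumerate}
To see (ii) and (iii), condition on the sample and the classes. A pair within distance $6r$ is available to $\asymp\theta\nu^3$ points of $T$, and each chooses it with probability $\asymp\nu^{-2}$. Other pairs obey the same upper bounds. Chernoff bounds control the counts because $\theta\nu/\log n\to\infty$. The $\omega_j$ are bounded and independent, with second moments at least $cI$. Hoeffding's inequality for the matrix entries and a union bound finish the argument. Item (iv) involves only finitely many bounded empirical moments.

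Work on this event. Summation and Cauchy--Schwarz give
\begin{equation}\label{eq:conserve}
\frac{\nu^2}n\sum_a(Sy)_a=\frac1n\sum_iy_i,\qquad\sum_a(D\sigma)_a=0,\qquad\|Sy\|_J\le C\|y\| .
\end{equation}
For the norms $\|\cdot\|_T$ and $\|\cdot\|_J$, the adjoint of $D$ is $(D^*\xi)_j=h^{-1}\langle\omega_j,\xi_{s_j}-\xi_{t_j}\rangle_0$. Each site is paired with $O(\nu)$ others, so (iii) gives $\|D\|\le C/h$. It also gives
\[
\|D^*\xi\|_T^2\ge\frac{c\nu}{nh^2}\sum_{\substack{a,b\in J\\|X_a-X_b|\le6r}}|\xi_a-\xi_b|^2
\ge\frac{c}{nh^2}\sum_i\operatorname{Var}_{J(i)}\xi\ge c\min_{v\in V}\|\xi-v\|_J^2 .
\]
The second step uses that $|J(i)|\asymp\nu$ and that a pair lies in $O(\nu^3)$ sets $J(i)$. The third is Lemma~\ref{lem:poinc}(b) for each coordinate of $\xi$. By duality,
\begin{equation}\label{eq:flow}
\text{if }\textstyle\sum_a\xi_a=0,\text{ then }\xi=D\sigma\text{ for some }\sigma\text{ linear in }\xi\text{ with }\|\sigma\|_T\le C\|\xi\|_J .
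\end{equation}
The maps from $u$ to $g,f,w,\sigma,(v_i)$ and $Sy$ are bounded in terms of $N$ and $\eta$. Hence $\|L\|\le C_{N,\eta}h^{-2}$.

\subsection{The bottom of the spectrum}
Choose $\eta=\eta_N$ so small that $C\sqrt\eta\le1/N$ for each of the finitely many constants $C$ below. Put $b_n=C_{N,\eta}h^{-2}$. Now let $N=N_n\to\infty$ so slowly that $N/n\to0$, that $\gamma_nb_n\to0$, and that (i)--(iv) fail with probability at most $1/N$ for all $N$-regular $P$. This is possible because $\gamma_n=o(h^2)$. None of these choices depends on $P$.

Fix $P$ and $E$ as in the theorem, and write $\Pi=\Pi(E_n)$. Below, $o(1)$ tends to zero in probability, uniformly in the vectors concerned. By (iv), \eqref{eq:kernel} and Markov's inequality, the off-diagonal part of $K-[\pi(X_i,X_j)/n]$ tends to zero in Frobenius norm. Its diagonal is bounded by $(N+1+\max_i\pi(X_i,X_i))/n=o(1)$. Together with the law of large numbers and $\theta\to0$, this gives, for $e\in E_n$,
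\begin{equation}\label{eq:approx}
\|K-\Pi\|=o(1),\qquad\|1_{F^c}e\|=o(1)\|e\|,\qquad\langle e,\one\rangle=o(1)\|e\| .
\end{equation}

\paragraph{The target has small energy.} For $e\in E_n$ put $f=1_Fe$. Let $u=e$ on $F$, $u=0$ on $G$, and $u_j=\langle\omega_j,v(f)\rangle_{X_j}$ on $H$. Then $g=0$ and every $v_i$ equals $v(f)$, so $\sum_iy_i=0$ by \eqref{eq:system}. By \eqref{eq:conserve} and \eqref{eq:flow}, we can choose $u=\sigma$ on $T$ with $D\sigma=Sy$ and $\|\sigma\|_T\le C\|e\|$. All terms of \eqref{eq:energy} with a factor $1/\eta$ vanish. By \eqref{eq:read} and \eqref{eq:approx},
\[
\langle u,Lu\rangle\le\|f-Kf\|^2+C\eta\|e\|^2=o(1)\|e\|^2,\qquad
\|u-e\|\le\|1_{F^c}e\|+C\sqrt\theta\|e\|=o(1)\|e\| .
\]
These vectors and $\one$ span a space of dimension $k+1$, so $\lambda_k=o(1)$.

\paragraph{Nothing else does.} Take any $u$ and put $t^2=\langle u,Lu\rangle$. Lemma~\ref{lem:poinc}(b) for $G$ and for $H$ gives
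\[
\|g-\bar g\|+\|u-\bar g\|_G+\|v-\bar v\|+\|w-\langle\omega,\bar v\rangle_X\|_H\le C\sqrt\eta\,t .
\]
By \eqref{eq:conserve} and the third term of \eqref{eq:energy}, $|n^{-1}\sum_iy_i|\le C\sqrt\eta\,t$. So $\bar v$ solves \eqref{eq:system} up to this error, and $|\bar v-v(f)|\le C\sqrt\eta\,t$. The first term of \eqref{eq:energy} and \eqref{eq:read} now give $\|1_F(f-Kf)\|\le(1+C\sqrt\eta)t$. With \eqref{eq:approx},
\[
\|f-\Pi f\|\le(1+o(1))t+o(1)\|f\| .
\]
Since $\|w\|_H\le C(\|f\|+\sqrt\eta\,t)$ and $\|\sigma\|_T\le t/\sqrt\eta$, we also have
\[
\|u-\bar g-f\|\le C\sqrt\eta\,t+\sqrt\theta\,(\|w\|_H+\|\sigma\|_T)=o(1)(t+\|f\|).
\]
By \eqref{eq:approx}, $\|\Pi f\|\le2\|\bar g+\Pi f\|$ w.h.p. The last two displays then give $\|f\|\le7(\|u\|+t)$, and hence
\[
\dist(u,E_n+\R\one)\le3t+o(1)\|u\| .
\]
By Lemma~\ref{lem:sub}, the error is $o(1)$ and $\lambda_{k+1}-\lambda_k\ge1/18\ge\gamma_nb_n$ w.h.p. \qed

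\section{Rigidity: proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
Rescale so that $b_n=1$, and pass to a subsequence with $\gamma_n\ge c_0h^2$, where $c_0>0$. For a sequence of random vectors $z$ and a function $f\in L^2(P)$, write $z\to f$ if $\E\|z-f\|^2\to0$. For Lipschitz $\chi$ put
\[
\ecal_\chi(z,z')=\E\sum_i\chi(X_i)q_i(z,z'),\qquad\ecal_\chi(z)=\ecal_\chi(z,z),\qquad\ecal=\ecal_1 .
\]
Setting $z=0$ on an event of vanishing probability preserves $z\to f$, by uniform integrability of $\|f\|^2$. It cannot increase $\ecal_\chi(z)$ when $\chi\ge0$. We may therefore set all vectors to zero on $\{\|L\|>1\}$ and use Lemma~\ref{lem:calc}.

\subsection{The limiting energy}
Let $\alpha$ be the infimum of $\liminf\sum_l\ecal(Y^l)$ over all sequences with $Y^l\to x^l$ for $l=1,\dots,d$. It is finite by Lemma~\ref{lem:calc}(d). A diagonal argument gives a subsequence, and a sequence $Y$ along it, whose energy tends to $\alpha$. We work along this subsequence. If $e\to0$ and $\ecal(e)$ is bounded, then $\ecal(Y^l,e)\to0$. Otherwise $Y^l+te$, for a small fixed $t$, would have lower energy along a further subsequence, contradicting the definition of $\alpha$. Applying this to $\chi e$ and using Lemma~\ref{lem:calc}(a), we get
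\begin{equation}\label{eq:orth}
\ecal_\chi(Y^l,e)\to0\qquad\text{if }e\to0\text{ and }\ecal_{\chi^2}(e)\text{ is bounded.}
\end{equation}

The maps $\chi\mapsto[\ecal_\chi(Y^l,Y^{l'})]_{l,l'}$ are positive semidefinite matrix measures on $\mcal$ of bounded mass. Pass to a subsequence along which they converge weakly to $\tau$. For $\phi\in C^2(\R^d)$, the vector \eqref{eq:w} satisfies $w_\phi\to\phi$. For $\chi\ge0$, Lemma~\ref{lem:calc}(c) gives
\begin{equation}\label{eq:sup}
\ecal_\chi(w_\phi)\to\dcal_\chi(\phi):=\int\chi\,\nabla\phi^Td\tau\,\nabla\phi .
\end{equation}
Let $z\to\phi$ with $\ecal_\chi(z)$ bounded, and put $e=z-w_\phi$. By Lemma~\ref{lem:calc}(c) and \eqref{eq:orth},
$\ecal_\chi(w_\phi,e)=\sum_l\ecal_{\chi\partial_l\phi}(Y^l,e)+o(1)\to0$. The same holds along any further subsequence. Expanding the square shows that
\begin{equation}\label{eq:inf}
\liminf\ecal_\chi(z)\ge\dcal_\chi(\phi)\qquad\text{whenever }z\to\phi .
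\end{equation}
Convergence near the support of $\chi$ is enough here, since the other entries of $z$ do not enter $\ecal_\chi(z)$.

Taking $z=X^l$ and using Lemma~\ref{lem:calc}(d) shows that $\tau=A\,dP$ with $A$ bounded. If $\phi$ vanishes on $\mcal$, taking $z=0$ shows that $A\nabla\phi=0$ almost everywhere. The gradients of finitely many such $\phi$ span all the normal spaces, so $A$ acts on the tangent spaces. Write $\dcal=\dcal_1$.

\subsection{Identification of the target}
Let $f_1,\dots,f_k$ be an orthonormal basis of $E$. There is an orthonormal basis of $\hat E$ with $u_l\to f_l$. Expanding in eigenvectors shows that any orthonormal $z_1,\dots,z_k\in\one^\perp$ satisfy
\[
\sum_l\langle z_l,Lz_l\rangle\ge\sum_l\langle u_l,Lu_l\rangle+(\lambda_{k+1}-\lambda_k)\sum_l\dist(z_l,\hat E)^2 .
\]
Let $\phi_1,\dots,\phi_k\in C^2$ be orthonormal with mean zero. Obtain $z_l$ by centering and orthonormalizing the $w_{\phi_l}$. On an event of probability tending to one, the gap bound holds and this operation changes the total energy by a factor $1+o(1)$. Set $u_l=0$ off that event and take expectations. By \eqref{eq:sup},
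\begin{equation}\label{eq:fan}
\sum_l\dcal(\phi_l)\ge\sum_l\liminf\ecal(u_l)+c_0\sum_l\dist(\phi_l,E)^2 .
\end{equation}
If $E\subset C^2$, then $\liminf\ecal(u_l)\ge\dcal(f_l)$ by \eqref{eq:inf}, so $E$ is the unique minimizer. In a basis that diagonalizes $\dcal$ on $E$, the first-order condition is $\int\nabla f^TA\nabla\phi\,dP=\lambda\int f\phi\,dP$ for all $\phi\in C^2(\mcal)$. This proves (a).

\subsection{Flat domains}
Let $P$ be flat, and work in $\R^m$. Let $\Theta$ be a measure-preserving bijection of $\Omega$ that agrees with a rigid motion $\rho$ on an open set $\bcal$. The sample $\Theta X$, with the same marks, has the same law as $X$. If $B(X_i,h)\subset\bcal$, the $i$th point has the same neighbors and the same local distances in both samples. Hence
\begin{equation}\label{eq:move}
Q_i(\Theta X)=Q_i(X)\qquad\text{if }B(X_i,h)\subset\bcal .
\end{equation}
We use rotations of a ball in $\Omega$ and cyclic shifts $\Theta_t$ of a cube in $\Omega$ by a vector $t$, both extended by the identity.

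For a random vector $z$, let $z^\Theta$ be the same function evaluated on $\Theta X$. If $z\to f$, then $z^\Theta\to f\circ\Theta$. For $\chi\ge0$ compactly supported in $\bcal$ and large $n$, \eqref{eq:move} gives
\begin{equation}\label{eq:moveE}
\ecal_\chi(z^\Theta)=\ecal_{\chi\circ\rho^{-1}}(z).
\end{equation}
With $z=w_\phi$, \eqref{eq:sup} and \eqref{eq:inf} give $\dcal_\chi(\phi\circ\rho)\le\dcal_{\chi\circ\rho^{-1}}(\phi)$, and $\Theta^{-1}$ gives the reverse inequality. Take $\phi$ linear. Small shifts show that $A$ is locally constant, hence constant on $\Omega$. Rotations then show that $A=aI$ for some $a\ge0$.

We extend \eqref{eq:inf} to rough limits by the usual convexity argument for translation-invariant functionals \citep{dalmaso}. Let $z\to f\in L^2$, and let $\chi\ge0$ be supported in the interior of a cube. Let $\zeta$ be a mollifier with small support. Near the support of $\chi$, the vector $\int\zeta(t)z^{\Theta_t}dt$ converges to the smooth function $f_\zeta=\int\zeta(t)f(\cdot+t)\,dt$. By \eqref{eq:inf}, Jensen's inequality and \eqref{eq:moveE},
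\[
a\int\chi|\nabla f_\zeta|^2dP\le\liminf\ecal_{\chi*\zeta}(z).
\]
Sum over finitely many members of a partition of unity of $\Omega$. The right side is then at most $\liminf\ecal(z)$. Shrinking $\zeta$ and then exhausting $\Omega$ gives
\[
\liminf\ecal(z)\ge a\int|\nabla f|^2dP .
\]
The right side is read as $0$ if $a=0$, and as $+\infty$ if $a>0$ and $f\notin H^1$.

Now let $\phi_1,\dots,\phi_k$ be the first nonconstant Neumann eigenfunctions. They are smooth on $\bar\Omega$, and they minimize $\sum_l\int|\nabla\phi_l|^2dP$ among orthonormal mean-zero systems in $H^1$. Thus $\sum_l\liminf\ecal(u_l)\ge\sum_l\dcal(\phi_l)$, and \eqref{eq:fan} forces $\phi_l\in E$ for every $l$. This proves (b). \qed

\section{The bound on the gap: proof of Theorem~\ref{thm:bound}}\label{app:bound}
Work in $\R^m$ with the origin at the centroid of $\Omega$. Rescale so that $b_n=1$, and put $\epsilon=\epsilon_n$ and $s=h+\epsilon$. Since $\gamma_n\le Ch^2$ always holds for large $n$, we may assume that $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0(\Omega)$.

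Let $Y^l$ be the projection of $X^l$ onto $\hat E+\R\one$. W.h.p., $\|Y-X\|\le C\epsilon$, the mean $\bar Y=\bar X$ is $o(1)$, and the columns of $Y-\bar Y$ form a basis of $\hat E$. There is then an $m\times m$ matrix $\Lambda$ with
\begin{equation}\label{eq:Lambda}
(\lcal Y)_j=\Lambda(Y_j-\bar Y)\qquad\text{for all }j .
\end{equation}
So $\sum_l\langle Y^l,\lcal Y^l\rangle\le C\|\Lambda\|$, and Lemma~\ref{lem:calc}(c) gives
\begin{equation}\label{eq:test}
\langle w_\phi,\lcal w_\phi\rangle\le C_\phi(\|\Lambda\|+s^2),\qquad\|w_\phi-\phi\|\le C_\phi\epsilon .
\end{equation}
Testing with $\phi$ in the span of $1,x^1,\dots,x^m,|x|^2$ yields $\lambda_{m+1}\le Ch^2(\|\Lambda\|+s^2)$. It remains to prove that $\|\Lambda\|\le Cs^2$ w.h.p.

Fix a cube in $\Omega$ and a smaller concentric ball $\bcal$. Fix a basis $t_1,\dots,t_m$ of vectors so short that each cyclic shift $\Theta_{t_l}$ is a translation on $\bcal$. The samples $\Theta_{t_l}X$ have the same law as $X$, so w.h.p.\ everything above holds for all $m+1$ samples. Let $\mu$ be the largest norm of their matrices $\Lambda$. We may assume that $\mu\ge s^2$.

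Fix $t=t_l$, use primes for the shifted sample, and put $z=1_\bcal(X)(Y-Y'+t)$. Then $\|z\|\le C\epsilon$. Let $\chi\in C_c^\infty(\bcal)$ equal $1$ on a smaller ball $\bcal_0$. By \eqref{eq:move}, the rows of $\lcal$ and $\lcal'$ agree at points in the support of $\chi$. Subtracting the two equations \eqref{eq:Lambda} gives, at these points,
\begin{equation}\label{eq:diff}
(\lcal z)_j=(\Lambda-\Lambda')X_j-\Lambda't+e_j,\qquad\|e\|\le C\mu(\epsilon+o(1)).
\end{equation}
In particular $\|\chi\lcal z\|\le C\mu$. Lemma~\ref{lem:calc}(b), applied to each column, gives
\[
\langle\chi z,\lcal\chi z\rangle\le C(\mu\epsilon+\epsilon^2).
\]
For $\phi\in C_c^\infty(\bcal_0)$, the vector $w_\phi$ vanishes off the support of $\phi$. By Cauchy--Schwarz and \eqref{eq:test}, each column $z^a$ satisfies
\[
|\langle\lcal z^a,w_\phi\rangle|=|\langle\lcal\chi z^a,w_\phi\rangle|\le C_\phi\sqrt{(\mu\epsilon+\epsilon^2)\mu}.
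\]
By \eqref{eq:diff} and the law of large numbers, these inner products are the coordinates of $\int((\Lambda-\Lambda')x-\Lambda't)\phi\,dP$, up to $C_\phi\mu(\epsilon+o(1))$. Let $\phi$ run over a fixed bump function times $1,x^1,\dots,x^m$. The resulting integrals determine the coefficients of an affine function, so
\[
\|\Lambda-\Lambda'\|+|\Lambda't|\le C\bigl(\mu\sqrt\epsilon+\epsilon\sqrt\mu\bigr)+o(1)\mu .
\]
The same bound follows for every $|\Lambda t_l|$, then for $\|\Lambda\|$, and then for $\mu$. If $\epsilon_0$ is small and $n$ is large, this gives $\mu\le C\epsilon\sqrt\mu$. Hence $\mu\le Cs^2$. \qed

\section{Jittered LTSA: proof of Theorem~\ref{thm:jitter}}\label{app:jitter}
As in Appendix~\ref{app:univ}, draw $\omega_j$ in a basis obtained by Gram--Schmidt, now from the projected displacements. The rule then uses only distances and marks. Write $X_j=\psi(U_j)$ and $s=h+\epsilon$, and let $I$ be the full sample. All estimates below hold w.h.p.

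\paragraph{Local designs.} The preimage of $B(X_i,r)$ in $\bar\Omega$ contains a ball of radius $cr$. Concentration of bounded moments therefore gives, for all $i,\alpha,\beta$,
\[
\avg_{X_j\in B(X_i,r)}(\alpha+\beta\cdot(U_j-U_i))^2\ge c(\alpha^2+h^2|\beta|^2).
\]
So the tangential block of each local covariance is at least $ch^2I$, while the other blocks are $O(h^3)$. By the Davis--Kahan theorem, $\hat P_i$ is within $Ch$ of the tangent projection.

Put $\zeta_j=D\psi(U_j)^T\omega_j$ and $Z_j=U_j+\epsilon\zeta_j$. Given the data, the $\zeta_j$ are independent, bounded and centered, with covariance at least $cI$. Hoeffding's inequality for the bounded features $(1,(Z_j-U_i)/s)$ gives
\begin{equation}\label{eq:design}
\avg_{X_j\in B(X_i,r)}(\alpha+\beta\cdot(Z_j-U_i))^2\ge c(\alpha^2+s^2|\beta|^2).
\end{equation}
The covariance of the whole sample $Z$ is also at least $cI$.

Because $\psi$ is an isometry, its second derivatives are normal to $\mcal$. The map $\hat P_i$ shrinks normal vectors at points within $O(h)$ of $X_i$ by a factor $O(h)$. Let $O_i=\hat P_iD\psi(U_i)$, which is nearly an isometry onto the range of $\hat P_i$. Integrate along a path of length $O(h)$ in $\bar\Omega$. For $j\in I(i)$ this gives
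\[
\hat P_iD\psi(U_j)=O_i+O(h^2),\qquad\hat P_i(X_j-X_i)=O_i(U_j-U_i)+O(h^3).
\]
The normal part of $\omega_j$ is $O(h)$, so $\hat P_i\omega_j=O_i\zeta_j+O(h^2)$. After applying $O_i^{-1}$, the covariates of the $i$th regression are thus
\begin{equation}\label{eq:cov}
Z_j-U_i+O(h^2s).
\end{equation}

\paragraph{The spectrum.} Divide $L$ by $nh^m$. By \eqref{eq:count}, $\|L\|\le C$, and $t^2=\langle u,Lu\rangle$ is comparable to the average mean squared residual of the local regressions of $u$. Let $\mathcal U$ be the span of $\one$ and the columns of $Z$. Testing on $\mathcal U$ and using \eqref{eq:cov} gives $\lambda_m\le Ch^4s^2$.

For any $u$, let $(\alpha_i,\beta_i)$ be its fitted coefficients, and put $\ell_i(z)=\alpha_i+\beta_i\cdot(z-U_i)$. Let $\res_i=\avg_{j\in I(i)}(u_j-\ell_i(Z_j))^2$ and $\varrho^2=n^{-1}\sum_i\res_i$. By \eqref{eq:cov}, $\varrho\le Ct+Ch^2s\|\beta\|$. If $|X_i-X_j|\le2r$, applying \eqref{eq:design} to $\ell_i-\ell_j$ gives
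\[
(\ell_i-\ell_j)(U_i)^2+s^2|\beta_i-\beta_j|^2\le C(\res_i+\res_j).
\]
Lemma~\ref{lem:poinc}(a) yields $\|\beta-\bar\beta\|\le C\varrho/(hs)$. Apply the lemma again to $\alpha_i-\bar\beta\cdot U_i$, whose increments are $(\ell_i-\ell_j)(U_i)+(\beta_j-\bar\beta)\cdot(U_i-U_j)$. It gives a constant $a$ with $\|\alpha-\bar\beta\cdot U-a\|\le C\varrho/(hs)$. Now square and average the identity
\[
u_j-a-\bar\beta\cdot Z_j=(u_j-\ell_i(Z_j))+(\alpha_i-\bar\beta\cdot U_i-a)+(\beta_i-\bar\beta)\cdot(Z_j-U_i)
\]
over $i$ and $j\in I(i)$. We obtain
\[
\|\beta-\bar\beta\|+\|u-a-\bar\beta\cdot Z\|\le\frac{Ct}{hs}+Ch\|\beta\| .
\]
Since $|\bar\beta|\le C\|a+\bar\beta\cdot Z\|$, the norm $\|\beta\|$ is at most a constant times the sum of $\|u\|$ and the left side. Absorbing the left side gives
\[
\dist(u,\mathcal U)\le\frac{Ct}{hs}+Ch\|u\| .
\]
By Lemma~\ref{lem:sub}, the gap is at least $ch^2s^2$ and $\hat E+\R\one$ is within $Ch$ of $\mathcal U$. Finally, $\mathcal U$ is within $C\epsilon$ of $E_n+\R\one$, because $|Z_j-U_j|\le\epsilon$. If $P$ is flat, \eqref{eq:cov} has no error term, so $\hat E+\R\one=\mathcal U$. \qed

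\end{document}
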